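# Future Information-Directed Exploration Is Polynomially Worse than Thompson Sampling under Smooth Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Future Information-Directed Sampling (FIDS) trades immediate reward against information about future optimal arms, and its regret bound matches that of Thompson Sampling up to a factor of two. In this paper, we show that the actual regrets differ polynomially in standard drifting environments, and that changing the trade-off cannot close the gap. For three or more independent Gaussian arms with distinct known linear trends, Thompson Sampling attains the optimal Bayesian regret $\tilde\Theta(n^{1/3})$. In contrast, a policy has regret $\tilde\Omega(\sqrt n)$ if it merely avoids arms that another arm beats in both expected reward and future information. When the drift is unknown and drawn from a squared-exponential or polynomial Gaussian process, FIDS has regret $n^{1/2+o(1)}$ even with two arms, while Thompson Sampling again attains $\tilde\Theta(n^{1/3})$. Finally, we construct environments in which FIDS attains its upper bound up to a universal constant and Thompson Sampling has logarithmic regret.

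## 1 Introduction

This paper concerns exploration in Bayesian nonstationary bandits, where a known prior governs how $K$ reward distributions evolve over $n$ rounds. Building on Russo and Van Roy [3], Min and Russo [2] bounded the regret of Thompson Sampling (TS) in this setting by $O(\sqrt{KnH})$, where $H$ is the entropy of the sequence of optimal arms.

TS explores to identify the arm that is best now. Song, Russo and Pacchiano [1] argue that a learner should seek information about the arms that will be best later. Their algorithm, FIDS, satisfies the same bound up to a factor of two and outperforms TS in their examples. It is then natural to hope that FIDS, or some other way of balancing reward against future information, is never much worse than TS.

We show that this hope fails, for the following reason. When two mean curves are going to cross, the future optimal arms encode the exact crossing time. An arm that will lead later therefore still offers information of order $1/N$ after $N$ pulls, although such precision is not yet needed. A third arm that is optimal with probability $p$ offers information of order only $p$. A policy guided by future information must either spend about $1/p$ pulls on the crossing time, or neglect the third arm and lose about $np$. One of these costs is at least $\sqrt n$.

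Our contributions are as follows.

1. We call a policy *future-directed* if it never plays an arm that another arm beats in both reward and future information. Theorem 3.2 shows that under known linear trends, all such policies have regret $\tilde\Omega(\sqrt n)$. TS attains the optimal rate $\tilde\Theta(n^{1/3})$ (Proposition 3.1).

2. In Section 3.1 we give an example where every future-directed policy has regret $\Omega(\sqrt{KnH})$ and TS has regret $O(K\log n)$.

3. Theorem 4.1 shows that FIDS has regret $n^{1/2+o(1)}$ under every prior in a class of smooth Gaussian processes. Tuning its exploration weight to the prior and the horizon still leaves regret at least $n^{3/7-o(1)}$.

To our knowledge, these are the first lower bounds separating future information-directed exploration from TS. Appendix A discusses earlier work and the sources of our techniques.

## 2 Preliminaries and Problem Formulation

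We use the model of [1]. An environment drawn from the prior specifies a reward distribution with mean $\mu_{t,a}$ for each round $t\in[n]$ and arm $a\in[K]$. Rewards $R_{t,a}$ are independent given the environment. The learner draws $A_t$ from a distribution $\pi_t$ determined by the history $\mathcal F_{t-1}$, and observes $R_{t,A_t}$. With $A_t^\star=\arg\max_a\mu_{t,a}$, let

$$\Delta_t=\mu_{t,A_t^\star}-\mu_{t,A_t}\ge0,\qquad \mathrm{Regret}(\pi,n)=\mathbb E\sum_{t=1}^n\Delta_t .$$

Outside Section 3.1, rewards are $\mathcal N(\mu_{t,a},1)$ with $\mu_{t,a}=f_a(t/n)$. The curves $f_a$ on $[0,1]$ follow one of two priors.

**Known trends.** Here $f_a(u)=\theta_a+\beta_a(u-\frac12)$. The levels $\theta_a$ are i.i.d. $\mathcal N(0,1)$, and the slopes $\beta_1<\dots<\beta_K$ are known.

**Smooth drift.** Here

$$f_a(u)=\rho(u)\sum_{j\ge0}\sqrt{w_j}\,\xi_{a,j}u^j,$$

where the $\xi_{a,j}$ are i.i.d. $\mathcal N(0,1)$. The function $\rho$ is positive and $C^1$, and the weights satisfy $w_j\ge0$, $w_0,w_1>0$ and $w_j^{1/j}\to0$.

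The second class includes unknown linear and polynomial trends. Taking $\rho(u)=e^{-u^2/(2\ell^2)}$ and $w_j=\ell^{-2j}/j!$ gives the squared-exponential kernel with any length scale $\ell$. This is the kernel used in the motivating example of [2].

**Notation.** A subscript $t$ on $\mathbb P$, $\mathbb E$ or the mutual information $I$ indicates conditioning on $\mathcal F_{t-1}$. We write

$$r_{t,a}=\mathbb E_t[R_{t,a}],\qquad g_{t,a}=I_t(A^\star_{t+1:n};R_{t,a}).$$

Let $N_{t,a}$ count the pulls of arm $a$ before round $t$. Let $k_{t,a}(u,u')$ be the posterior covariance of $f_a$, and put $v_{t,a}(u)=k_{t,a}(u,u)$. Under known trends, both equal $v_{t,a}=1/(1+N_{t,a})$.

The standard normal density and upper tail are $\phi$ and $\bar\Phi$. Logarithms are natural. Positive constants $c,C$ may change from line to line and may depend on $K,\beta,\rho,w$. They never depend on $n$ or the policy, and "large $n$" never depends on the policy.

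### 2.1 Preliminaries about TS and FIDS

TS plays $\pi^{\rm TS}_t(a)=\mathbb P_t(A_t^\star=a)$. For $\lambda>0$, let $\pi^\lambda$ be any policy with

$$\pi^\lambda_t\in\arg\max_{\pi}\ \big\{\pi\cdot r_t+\lambda\sqrt{\pi\cdot g_t}\big\},\tag{1}$$

where $\pi$ ranges over distributions on $[K]$. When centered rewards are $\sigma$-sub-Gaussian given the history, FIDS is $\pi^\lambda$ with $\lambda=\sigma\sqrt{2K}$.

**Proposition 2.1** (Theorem 3.2 in [1]). *Under this sub-Gaussian condition,*

$$\mathrm{Regret}(\pi^{\rm FIDS},n)\le2\sigma\sqrt{2KnH(A^\star_{1:n})}.$$

Both of our priors admit a constant $\sigma$ and have $H(A^\star_{1:n})\le C\log n$ (Lemma B.1). The bound is therefore $C\sqrt{n\log n}$.

## 3 A Lower Bound for All Future-Directed Policies

We say that arm $a$ is *dominated* in round $t$ if some arm $b$ has both $r_{t,b}>r_{t,a}$ and $g_{t,b}>g_{t,a}$. A policy is *future-directed* if, almost surely, it never plays a dominated arm.

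**Remark 3.1.** Suppose a policy maximizes $\Psi_t(\pi\cdot r_t,\pi\cdot g_t)$, where $\Psi_t$ strictly increases whenever both arguments do. Then it is future-directed, since moving mass to a dominating arm would improve the objective. The function $\Psi_t$ may depend on the prior, the horizon and the entire history. This covers (1) with any adaptive weight, as well as the ratio objective of [4] applied to future information.

We first identify the best achievable rate (proof in Appendix E).

**Proposition 3.1.** *Let $K\ge2$, with known trends or smooth drift. For large $n$, every policy has regret at least $cn^{1/3}$, and*

$$\mathrm{Regret}(\pi^{\rm TS},n)\le Cn^{1/3}\log^2n .$$

Our main result is that no future-directed policy approaches this rate.

**Theorem 3.2.** *Let $K\ge3$, with known trends. For large $n$, every future-directed policy $\pi$ satisfies*

$$\mathrm{Regret}(\pi,n)\ge c\,\frac{\sqrt n}{\log^2n}.$$

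Thus Proposition 2.1 is tight up to logarithms on each of these priors, and no rule in Remark 3.1 improves its exponent.

*Proof.* The supporting lemmas are in Appendices B and C. We find an event on which arm 2 leads early, arm $K$ leads late, and arm 1 looks poor after $L$ pulls. We then show that it is costly both to pull arm 1 again and to abandon it.

Put

$$\gamma=\min_a(\beta_{a+1}-\beta_a),\qquad \eta=\min(1,\gamma)/32,\qquad d=1+\beta_K-\beta_1.$$

Let $L$ be the least integer with $p:=\bar\Phi(d\sqrt L)\le(\log n)/\sqrt n$, and let $n_0=\lfloor n/(dL)\rfloor$. The logarithmic derivative of $\bar\Phi$ at $z$ is $O(1+|z|)$, so

$$\bar\Phi(z+y)\asymp\bar\Phi(z)\qquad\text{for } z\ge1,\ |y|\le C/z.\tag{2}$$

Hence $L\asymp\log n$ and $p\asymp(\log n)/\sqrt n$, and $n_0+1\le n/3$ for large $n$.

*Step 1: the event.* Generate i.i.d. standard normals $Z_{a,j}$ in advance. The $j$-th pull of arm $a$ returns its known trend plus $Y_{a,j}=\theta_a+Z_{a,j}$. After $j$ pulls, the posterior of $\theta_a$ is $\mathcal N(m_a(j),\frac1{j+1})$, where $m_a(j)=\frac1{j+1}\sum_{i\le j}Y_{a,i}$. Let $E$ be the event that

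$$|\theta_a-m_a(j)|\le\eta(j+1)^{-1/4}\quad\text{for all }a\ge2,\ j\ge0,\tag{3}$$

$$D:=f_2(0)-\big(m_1(L)-\beta_1/2\big)\in[d,\ d+1/L].\tag{4}$$

Šidák's inequality [15] states that centered jointly Gaussian variables satisfy $\mathbb P(\bigcap_i\{|U_i|\le c_i\})\ge\prod_i\mathbb P(|U_i|\le c_i)$. So (3) has probability at least

$$\prod_{j\ge0}\big(1-2\bar\Phi(\eta(j+1)^{1/4})\big)^{K-1}>0.$$

It implies $|\theta_a|\le\eta$ and $|m_a(j)|\le2\eta$ for $a\ge2$. The variable $m_1(L)\sim\mathcal N(0,\frac L{L+1})$ is independent of the other arms. Therefore $\mathbb P(E)\ge c/L$. On $E$ we also have

$$f_2(u)-f_a(u)\ge\gamma/6-2\eta\ge\gamma/12\qquad(a\ge3,\ u\le1/3).\tag{5}$$

Let $F$ be the event that arm 1 is pulled at most $L$ times in the first $n_0$ rounds. Write $X=f_1(0)-f_2(0)$.

*Step 2: pulling arm 1 again is costly.* On $E\setminus F$, let $t\le n_0$ be the round of the $(L+1)$-th pull of arm 1. For every $u\in[0,1]$ and $a\ge2$,

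$$\mathbb E_tf_1(u)\le f_2(u)-d<f_2(u)-3\eta-\tfrac12(\beta_K-\beta_1)\le\mathbb E_tf_a(u).$$

So arm 1 has strictly the lowest expected reward. Since it is not dominated, $g_{t,1}=\max_ag_{t,a}$.

Because $4\eta<\gamma/6$, arm 2 has the largest posterior mean for round $t+1$, and arm $K\ne2$ has the largest for round $n$. By posterior independence, an arm with the largest posterior mean is optimal with probability at least $2^{-K}$. All posterior means are bounded by (3) and (4), so Lemma B.1(b) gives $\mathbb P_t(A_s^\star\ne A^\star_{s+1})\le C/\sqrt n$ for every $s$.

We can thus apply Lemma C.1 with $\delta=2^{-K}$, once to arm 2 and once to arm $K$. Together with Lemma C.2, this yields

$$c\max(v_{t,2},v_{t,K})\le g_{t,1}\le\min\big\{v_{t,1}/2,\ C\,\mathbb P_t(X>0)\big\}.\tag{6}$$

In particular, $v_{t,2}\le C/L$. The posterior of $X$ is Gaussian, with mean $-D+\theta_2-m_2(N_{t,2})\le-1/2$ and variance $v_{t,1}+v_{t,2}\le C/L$. Using (6) again gives $v_{t,2}\le Ce^{-cL}\le L^{-4}$ for large $n$.

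By (3), the posterior mean of $X$ is then at most $-d+1/L$. Its variance is at most $\frac1{L+1}+L^{-4}\le\frac1L$. By (2), $\mathbb P_t(X>0)\le Cp$. A last use of (6) gives $N_{t,K}\ge c/p$, so (5) implies

$$\sum_{s=1}^n\Delta_s\ge c/p\qquad\text{on }E\setminus F.\tag{7}$$

*Step 3: abandoning arm 1 is costly.* Let $\mathcal G$ be generated by the policy's random seed, by $Y_{1,1},\dots,Y_{1,L}$, and by all $\theta_a$ and $Y_{a,j}$ with $a\ge2$. Both $E$ and $F$ belong to $\mathcal G$, since the decision to make an $(L+1)$-th pull precedes its reward. Given $\mathcal G$, we have $X\sim\mathcal N(-D,\frac1{L+1})$. On $E$, (2) gives

$$\mathbb P(X\ge2/L\mid\mathcal G)\ge\bar\Phi\big((d+3/L)\sqrt{L+1}\big)\ge cp .$$

If $E$ holds and $X\ge2/L$, then $f_1(u)-f_2(u)\ge1/L$ for all $u\le1/(dL)$. By (5), arm 1 beats every other arm by $1/L$ throughout the first $n_0$ rounds. On $F$, the total gap is then at least $(n_0-L)/L\ge cn/L^2$.

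Combining this with (7),

$$\mathrm{Regret}(\pi,n)\ge\mathbb P(E\setminus F)\,\frac cp+\mathbb P(E\cap F)\,\frac{cpn}{L^2}\ge c\,\mathbb P(E)\frac{\sqrt n}{\log n}\ge c\,\frac{\sqrt n}{\log^2n}.\qquad\blacksquare$$

### 3.1 Illustrative Example: How Large Can the Gap Be?

The magic arm example of [1] contains a suboptimal arm that carries valuable information about the future. We now let such an arm carry worthless information.

**Example 3.1** (Decoy environment). Let $K\ge3$, $h\ge1$ and $n\ge16Kh$ be integers, and put $\epsilon=\sqrt{h/(Kn)}\le1/(4K)$. Draw $J\in\{1,3,\dots,K\}$ with $\mathbb P(J=a)=\epsilon$ for each $a\ge3$. Independently, draw $B$ uniformly from $\{0,1\}^h$. In the first $n-h$ rounds:

- Arm 1 pays $1/2$.
- Arm 2 pays $0.4$ with probability $1-\epsilon/h$. Otherwise it pays a *signal*, a number in $(0.4,0.41)$ that encodes $B$.
- Arm $a\ge3$ is $\mathrm{Ber}(3/4)$ if $J=a$, and $\mathrm{Ber}(1/4)$ otherwise.

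In round $n-h+i$, arm $1+B_i$ pays $1/n$ and all other arms pay $0$.

**Proposition 3.3.** *In Example 3.1, every future-directed policy has regret at least $\sqrt{Knh}/25$. TS has regret at most $CK\log n$ for a universal constant $C$.*

The proof is in Appendix E.3. Here $\sigma=1/2$ and $H(A^\star_{1:n})\le h\log2+\log K$. For $h\ge\log_2K$, every future-directed policy therefore has regret at least $1/42$ of the bound in Proposition 2.1. That bound is tight in $K$, $n$ and $H$ simultaneously, on an instance that TS finds easy.

## 4 FIDS under Unknown Smooth Drift

Theorem 3.2 uses a third arm to rule out every trade-off. For the objective (1), two arms suffice, and the shape of the drift need not be known.

**Theorem 4.1.** *Let $K\ge2$, with smooth drift, and fix $\epsilon>0$. For large $n$ and every $\lambda>0$,*

$$\mathrm{Regret}(\pi^\lambda,n)\ge n^{-\epsilon}\min\Big\{\sqrt n,\ \max\big(\lambda\sqrt n,\ n^{1/3}\lambda^{-4/3}\big)\Big\}\ge n^{3/7-\epsilon}.$$

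*In particular, $\mathrm{Regret}(\pi^{\rm FIDS},n)=n^{1/2+o(1)}$.*

*Proof.* The supporting lemmas are in Appendices B–D. Write $\mathcal R=\mathrm{Regret}(\pi^\lambda,n)$, which is at least 1 by Proposition 3.1. Lemma D.1 shows that (1) leaves little information available from any arm:

$$\mathbb E\sum_{t=1}^n\max_ag_{t,a}\le C\log n+C\sqrt{n\log n}/\lambda.\tag{8}$$

We show that this requires many costly pulls.

Take $G,q,\kappa,\Lambda$ from Appendix B. On $G$, arm $K$ is poor early and best late. We may assume $\epsilon\le q/(16K)$. Call a round $t\le n/4$ *good* if:

1. $\mathbb P_t(G)\ge q/4$;
2. $\mathbb E_t\Lambda\le n^{1/4}$;
3. $N_{t,K}\le8\mathcal R/(\kappa q)$;
4. $\sup_uv_{t,a}(u)\le n^\epsilon v_{t,a}(t/n)$ for every arm $a$.

The probability that $G$ holds and condition 1 fails is at most $q/4$. For each of conditions 2 and 3, Markov's inequality bounds the corresponding probability by $q/8$. Here we use $\kappa N_{t,K}\le\sum_s\Delta_s$ on $G$. So conditions 1–3 hold with probability at least $q/2$. By Lemma D.3, condition 4 fails in at most $K\epsilon n\le qn/16$ rounds. The expected number of good rounds is thus at least $cn$.

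In a good round, conditions 1 and 2 and Lemma B.1(b) let us apply Lemma C.1 with $b=K$ and $\delta=q/4$. For the resulting arm $a$ and time $u$,

$$g_{t,a}\ge c\,\frac{k_{t,a}(t/n,u)^2}{v_{t,a}(u)}\overset{(a)}{\ge}c\,\frac{v_{t,a}(t/n)^2}{v_{t,a}(u)}\overset{(b)}{\ge}cn^{-2\epsilon}v_{t,a}(u)\overset{(c)}{\ge}\frac{cn^{-2\epsilon}}{\mathcal R}.$$

Step (a) is Lemma D.2, and (b) is condition 4. Step (c) uses $v_{t,a}(u)\ge v_{t,K}(u)$, Lemma B.1(a) and condition 3.

Summing over good rounds and comparing with (8) gives

$$\mathcal R\ge c\min(1,\lambda)\,n^{1/2-2\epsilon}/\sqrt{\log n}.$$

Small weights fail by exploring too little. Lemma D.5 gives

$$\mathcal R\ge c\min\big\{\sqrt n,\ n^{1/3}(\lambda^2\log n)^{-2/3}\big\}.$$

Since $\epsilon$ is arbitrary, these two bounds prove the first inequality. The maximum in the statement is smallest at $\lambda=n^{-1/14}$, where it equals $n^{3/7}$. The upper bound for FIDS is Proposition 2.1. $\blacksquare$

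## 5 Conclusion

On the smooth Gaussian priors studied here, FIDS incurs its worst-case rate while TS is optimal up to logarithms. Under known trends, the same holds for every future-directed policy. An algorithm that matches TS must therefore sometimes play an arm that is both less rewarding and less informative about future optimal arms than another.

Our results concern the full-horizon objective, which Section 6 of [1] proposes to learn. They do not cover its truncated-window approximation. We also leave open whether some weight attains the exponent $3/7$ in Theorem 4.1.

## References

[1] Y. Song, A. Russo, A. Pacchiano. Future information-directed sampling for Bayesian nonstationary bandits. arXiv:2609.33981, 2026.

[2] S. Min, D. Russo. An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452, 2023.

[3] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

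[4] D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.

[5] B. Hao, T. Lattimore, C. Qin. Contextual information-directed sampling. *ICML*, 2022.

[6] G. Reddy, A. Celani, M. Vergassola. Infomax strategies for an optimal balance between exploration and exploitation. arXiv:1601.03073, 2016.

[7] Y. Liu, B. Van Roy, K. Xu. Nonstationary bandit learning via predictive sampling. *AISTATS*, 2023.

[8] D. Russo, B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 2022.

[9] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[10] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

[11] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

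[12] A. Goldenshluger, A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability*, 2009.

[13] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[14] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed., Chapter I. Oxford University Press, 1995.

[15] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

## A More Related Work

**Nonstationary bandit learning.** Min and Russo [2] complement their entropy bound with a family of problems that is hard for every policy. Such a lower bound cannot separate FIDS from TS. Liu, Van Roy and Xu [7] and Song et al. [1] give environments where attention to the future helps. Our results give the opposite separation.

**Limits of information-directed methods.** The closest lower bounds are those of Hao, Lattimore and Qin [5]. They show that one rule, conditional information-directed sampling, is suboptimal in contextual bandits because it ignores future contexts. Theorem 3.2 applies to every trade-off, and the failure comes from looking ahead. Reddy et al. [6] find linear regret for a rule that seeks only information about the best arm. The general warning that a learning target can demand too much precision appears in [8] and [2].

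**Techniques.** Step 3 of Theorem 3.2 is a Bayesian form of the argument of Lai and Robbins [9] that an under-sampled arm may be best. The upper bound for TS combines posterior symmetry [10], the log-determinant potential [11] and a margin condition as in [12]. Lemma D.2 uses classical total positivity [13].

## B Gaussian Preliminaries

Under both priors and any policy, the curves are independent Gaussian processes given $\mathcal F_{t-1}$. Their variances are bounded by $C$ and nonincreasing in $t$. Thus each $R_{t,a}$ has a Gaussian posterior with bounded variance.

Put $\Lambda=\max_a(\|f_a\|_\infty+\|f_a'\|_\infty)$. Minkowski's inequality gives $\mathbb E\Lambda^2<\infty$. For known trends, we read $\rho=1$, $\xi_{a,0}=\theta_a$, $w_0=1$ and $w_j=0$ for $j\ge1$.

**Lemma B.1.** *Under either prior:*

*(a) $v_{t,a}(u)\ge c/(1+N_{t,a})$. Also, $\mathbb P(|f_a(u)-f_b(u)|\le x)\le Cx$ for $a\neq b$.*

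*(b) $\mathbb P_t(A_s^\star\ne A^\star_{s+1})\le C\sqrt t\;\mathbb E_t[\Lambda]/n$ for all $s<n$.*

*(c) For every policy, $\mathbb E\sum_t\pi_t\cdot g_t\le H(A^\star_{1:n})\le C\log n$.*

*(d) There are $\kappa>0$ and an event $G$ of probability $q>0$, both independent of $n$, on which arm $K$ trails the best arm by at least $\kappa$ on $[0,\frac13]$ and leads all others by at least $\kappa$ on $[\frac23,1]$.*

*Proof.* Condition on $\mathcal F_{t-1}$ and on all $\xi_{a,j}$ with $j\ge1$. The $\xi_{a,0}$ are then independent Gaussians with variances at least $c/(1+N_{t,a})\ge c/t$. This proves (a).

Under the same conditioning, $(f_a-f_b)/\rho$ is a fixed $C\Lambda$-Lipschitz function plus a random constant of density at most $C\sqrt t$. The optimal arm can change only if one such difference changes sign. This proves (b).

At $t=1$, part (b) and Fano's inequality give $H(A^\star_{s+1}\mid A_s^\star)\le C(\log n)/n$. Also, $\pi_t\cdot g_t\le I_t(A^\star_{1:n};(A_t,R_{t,A_t}))$. The chain rules for entropy and information now give (c).

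For (d), under known trends take all $\theta_a$ close to zero. Under smooth drift, take $f_K/\rho$ uniformly within $1/24$ of $u-\frac12$, and every other $f_a/\rho$ uniformly within $1/24$ of zero. This has positive probability because $w_0,w_1>0$, the coefficients are independent, and $\sum_j\sqrt{w_j}<\infty$. $\blacksquare$

## C Supporting Lemmas in the Proof of Theorem 3.2

The first lemma shows that a possible future crossing makes some arm informative. It holds under both priors.

**Lemma C.1.** *Fix $\delta\in(0,\frac14]$. Suppose that $\mathbb P_t(A_s^\star\ne A^\star_{s+1})\le\delta$ for all $s<n$. Suppose also that an arm $b$ and rounds $s',s''>t$ satisfy $\mathbb P_t(A^\star_{s'}=b)\ge\delta$ and $\mathbb P_t(A^\star_{s''}\ne b)\ge\delta$. Then some arm $a$ and some $u\in(t/n,1]$ satisfy*

$$v_{t,a}(u)\ge v_{t,b}(u),\qquad g_{t,a}\ge c_\delta\,\frac{k_{t,a}(t/n,u)^2}{v_{t,a}(u)}.$$

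*Proof.* As $s$ varies, $\mathbb P_t(A_s^\star=b)$ moves in steps of at most $\delta$. It therefore lies in $[\delta,1-\delta]$ for some $s>t$. Put $u=s/n$, $X_i=f_i(u)$ and $m_i=\mathbb E_tX_i$.

Let $S=\{i:\mathbb P_t(A_s^\star=i)\ge\delta/K\}$. Then $b\in S$, $|S|\ge2$ and $\mathbb P_t(A_s^\star\in S)\ge3/4$. Choose $a\in S$ with the largest variance $v=v_{t,a}(u)$.

For $i\in S\setminus\{a\}$, the Gaussian $X_i-X_a$ has variance at most $2v$ and takes each sign with probability at least $\delta/K$. Hence $|m_i-m_a|\le C_\delta\sqrt v$. After enlarging $C_\delta$, all $X_i$ with $i\in S$ lie within $C_\delta\sqrt v$ of $m_a$ with probability at least $3/4$. If also $A_s^\star\in S$, then $M=\max_{i\ne a}X_i$ lies in the same interval. Thus

$$\mathbb P_t\big(|M-m_a|\le C_\delta\sqrt v\big)\ge1/2.$$

Write $R=R_{t,a}$ and $T=\{A_s^\star=a\}=\{X_a>M\}$. The pair $(R,X_a)$ is Gaussian and independent of $M$, so

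$$\mathrm{Cov}_t(R,\mathbf 1_T)=\frac{k_{t,a}(t/n,u)}{\sqrt v}\ \mathbb E_t\,\phi\Big(\frac{M-m_a}{\sqrt v}\Big).$$

The expectation is at least $\phi(C_\delta)/2$.

A distribution with mean $m'$ has relative entropy at least $(m'-m)^2/(2\varsigma^2)$ with respect to $\mathcal N(m,\varsigma^2)$. By data processing,

$$g_{t,a}\ge I_t(\mathbf 1_T;R)\ge\mathbb P_t(T)\frac{(\mathbb E_t[R\mid T]-\mathbb E_tR)^2}{2\,\mathrm{Var}_tR}\ge c\,\mathrm{Cov}_t(R,\mathbf 1_T)^2.\qquad\blacksquare$$

The second lemma shows that an arm which is unlikely ever to be optimal carries little information.

**Lemma C.2.** *Under known trends, let $X=f_1(0)-f_2(0)$. Then*

$$g_{t,1}\le v_{t,1}/2\qquad\text{and}\qquad g_{t,1}\le\big(4+\tfrac12(\mathbb E_tX)^2\big)\,\mathbb P_t(X>0).$$

*Proof.* Write $R=R_{t,1}$. The first bound follows from $g_{t,1}\le I_t(\theta_{1:K};R)=\frac12\log(1+v_{t,1})$.

If $X\le0$, then arm 1 is never optimal, because $\beta_1<\beta_2$. Hence $A^\star_{1:n}$ is a function of $W=(\theta_{2:K},\max(X,0))$, and

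$$g_{t,1}\le\mathbb E_t\,\mathrm{KL}(P_{R\mid W}\,\|\,P_R),$$

where both laws are posterior laws. We split this expectation according to the sign of $X$.

Let $\alpha=\mathbb P_t(X>0\mid\theta_{2:K})$. Since $R$ is independent of $\theta_{2:K}$, the density ratio is at most $1/(1-\alpha)$ on $\{X\le0\}$. This event contributes at most

$$\mathbb E_t\Big[(1-\alpha)\log\frac1{1-\alpha}\Big]\le\mathbb E_t\alpha=\mathbb P_t(X>0).$$

On $\{X>0\}$, $W$ determines $\theta_1$, and the Gaussian relative entropy is at most $\frac12\big(1+(\theta_1-\mathbb E_t\theta_1)^2\big)$. The regression of $\theta_1$ on $X$ has coefficient in $[0,1]$ and residual variance at most 1. A standard normal $Z$ satisfies $\mathbb E[Z^2\mid Z>z]\le2+z^2$, and $\mathrm{Var}_tX\le2$. Therefore

$$\mathbb E_t\big[(\theta_1-\mathbb E_t\theta_1)^2\mid X>0\big]\le5+(\mathbb E_tX)^2.$$

Adding the two contributions proves the claim. $\blacksquare$

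## D Supporting Lemmas in the Proof of Theorem 4.1

**Lemma D.1.** *The policy $\pi^\lambda$ satisfies (8).*

*Proof.* Put $\bar g_t=\pi^\lambda_t\cdot g_t$. If $\bar g_t=0$, then every $g_{t,a}$ vanishes. Otherwise, moving a small mass $\alpha$ to an informative arm would gain order $\sqrt\alpha$ and lose order $\alpha$.

If $\bar g_t>0$, the derivative of (1) in the direction of arm $a$ is nonpositive:

$$r_{t,a}-\pi_t^\lambda\cdot r_t+\lambda\,\frac{g_{t,a}-\bar g_t}{2\sqrt{\bar g_t}}\le0.$$

Since $|r_{t,a}|\le\mathbb E_t\Lambda$, in both cases

$$\max_ag_{t,a}\le\bar g_t+4\,\mathbb E_t[\Lambda]\sqrt{\bar g_t}/\lambda.$$

Sum over $t$, then apply Cauchy–Schwarz and Lemma B.1(c). $\blacksquare$

The next two lemmas hold under smooth drift for every sequence of pulls. They show that no sampling pattern can keep the present weakly correlated with the future.

**Lemma D.2.** *For $t/n\le u\le1$, we have $k_{t,a}(t/n,u)\ge c\,v_{t,a}(t/n)$.*

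*Proof.* Put $y=t/n$. The process $\psi=f_a/\rho$ has prior covariance $\Gamma(u,u')=\sum_jw_j(uu')^j$. It has been observed at points $0<x_1<\dots<x_N<y$, with noise variances $s_i=\rho(x_i)^{-2}$. With $S=\mathrm{diag}(s_i)$, the Schur complement formula gives

$$\mathrm{Cov}_t(\psi(y),\psi(u))=\frac{1}{\det(\Gamma(x,x)+S)}\det\begin{pmatrix}\Gamma(x,x)+S&\Gamma(x,u)\\ \Gamma(y,x)&\Gamma(y,u)\end{pmatrix}.$$

Expand the last determinant in the $s_i$ and apply Cauchy–Binet, first to truncations of the series and then in the limit. The result is

$$\sum_{I\subseteq[N]}\ \sum_{|J|=|I|+1}\Big(\prod_{i\notin I}s_i\Big)\Big(\prod_{j\in J}w_j\Big)V_J(x_I,y)\,V_J(x_I,u).$$

Here $J$ ranges over sets of nonnegative integers, and $V_J(z)=\det(z_i^{\,j})_{i,\,j\in J}$.

By the bialternant formula, $V_J(z)$ equals $\prod_{i<i'}(z_{i'}-z_i)$ times a Schur polynomial, and Schur polynomials have nonnegative coefficients [14]. Thus $V_J(x_I,u)\ge V_J(x_I,y)\ge0$. It follows that $\mathrm{Cov}_t(\psi(y),\psi(u))\ge\mathrm{Var}_t\,\psi(y)$. Multiplying by $\rho(y)\rho(u)$ finishes the proof. $\blacksquare$

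**Lemma D.3.** *Fix $\epsilon>0$ and an arm $a$. For large $n$, on every trajectory, all but $\epsilon n$ rounds satisfy $\sup_uv_{t,a}(u)\le n^\epsilon v_{t,a}(t/n)$.*

*Proof.* The numbers $z_t=v_{t,a}(t/n)$ lie in $[c/n,C]$. Partition the rounds into $m=\lceil4/\epsilon\rceil$ classes, within each of which $z_t$ varies by a factor of at most $n^{\epsilon/2}$. Put $\alpha=\epsilon/(2m)$ and discard the first $\lceil\alpha n\rceil$ rounds of each class. This removes at most $\epsilon n$ rounds.

For any remaining round $t$, at least $\alpha n$ earlier rounds $s$ satisfy

$$v_{t,a}(s/n)\le z_s\le n^{\epsilon/2}z_t .$$

Since $w_j^{1/j}\to0$, there is an integer $1\le D=o(\log n)$ with $\sum_{j>D}w_j\le n^{-2}$. Among these points $s/n$, choose $u_0<\dots<u_D$ with consecutive gaps at least $\alpha/(2D)$. On $[0,1]$, their Lagrange basis polynomials $\ell_i$ satisfy

$$\sum_i|\ell_i(u)|\le\sum_i\frac{(2D/\alpha)^D}{i!\,(D-i)!}\le(4e/\alpha)^D=n^{o(1)}.$$

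Split $\psi=f_a/\rho$ into its degree-$D$ truncation and a remainder. The remainder has prior standard deviation at most $1/n$ at every point, so the same holds for its posterior standard deviation. Interpolating the truncation and using the triangle inequality gives

$$\mathrm{sd}_t\,\psi(u)\le\frac1n+n^{o(1)}\Big(\max_i\mathrm{sd}_t\,\psi(u_i)+\frac1n\Big).$$

Since $z_t\ge c/n$, we obtain $v_{t,a}(u)\le n^{\epsilon/2+o(1)}z_t$, uniformly over $u$ and the trajectory. $\blacksquare$

The next lemma holds for every policy under either prior. Let $\tau_j$ be the round of the $j$-th pull of arm $K$, with $\tau_j=\infty$ if there is none. Put $T_j=\{n/3<\tau_j\le n\}$. On $T_j$, let

$$U_j=\mu_{\tau_j,K}-\max_{a\ne K}\mu_{\tau_j,a}.$$

**Lemma D.4.** *Let the policy have regret $\mathcal R$. If $0<x\le1\le\ell$ and $1\le j\le nx/(8\ell)$, then*

$$\mathbb P(T_j)\ge q-\frac{\mathcal R}{\kappa j},\qquad\mathbb P(T_j,\ U_j\ge x)\le\mathbb P(\Lambda>\ell)+\frac{16\ell\mathcal R}{nx^2}.$$

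*Proof.* On $G\setminus T_j$, arm $K$ is either pulled $j$ times in the first third of the horizon, or missed at least $n/3-j\ge j$ times in the last third. Either way the total gap is at least $\kappa j$.

Now suppose that $T_j$ holds, $U_j\ge x$ and $\Lambda\le\ell$. The lead of arm $K$ is $2\ell$-Lipschitz, so it is at least $x/2$ in at least $nx/(4\ell)$ rounds ending at $\tau_j$. Arm $K$ is played in at most $j$ of them. The total gap is then at least $nx^2/(16\ell)$.

Markov's inequality gives both claims. $\blacksquare$

Given $\mathcal F_{t-1}$, the action $A_t$ is independent of the environment. We may therefore evaluate probabilities involving $U_j$ under $\mathbb P_t$ on each event $\{\tau_j=t\}$.

**Lemma D.5.** *For large $n$, the regret $\mathcal R$ of $\pi^\lambda$ is at least $c\min\{\sqrt n,\ n^{1/3}(\lambda^2\log n)^{-2/3}\}$.*

*Proof.* We choose constants in this order: $\ell$ large, then $C_1\ge1$ large, then $c_1$ small. Assume $\mathcal R\le c_1\sqrt n$, since otherwise we are done. Define

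$$x=\sqrt{C_1\mathcal R/n}\le1,\qquad M=\lceil x^{-2}\rceil,\qquad d_t=\max_ar_{t,a}-r_{t,K}.$$

The lower bound in Proposition 3.1 gives $nx^3\ge(cC_1)^{3/2}$, so $2M\le nx/(8\ell)$. Also, $\mathcal R/M\le C_1c_1^2$.

*Many pulls have $d_t>x$.* Fix $j\in(M,2M]$. By Lemma D.4, $\mathbb P(T_j)\ge3q/4$. At $t=\tau_j$ we have $v_{t,K}(t/n)\ge cx^2$.

If $d_t\le x$, then $U_j\ge x$ whenever $\mu_{t,K}\ge r_{t,K}+2x$ and $\mu_{t,a}\le r_{t,a}$ for all $a\ne K$. This has posterior probability at least some $c_0>0$ that does not depend on $\ell$ or $C_1$. By Lemma D.4,

$$\mathbb P(T_j,\ d_{\tau_j}\le x)\le c_0^{-1}\big(\mathbb P(\Lambda>\ell)+16\ell/C_1\big)\le q/4.$$

Summing over $j$ gives

$$\mathbb E\sum_t\pi^\lambda_t(K)\mathbf 1\{d_t>x\}\ge qM/2.\tag{9}$$

*Small positive values of $d_t$ are rare.* Let $y\ge x$ and suppose $0<d_t\le y$. Take $a$ maximizing $r_{t,a}$, and put $V=\mu_{t,K}-\mu_{t,a}$. Then $\mathbb P_t(V\ge-y)\ge1/2$. So either $\mathbb P_t(|V|\le y)\ge1/4$, or $\mathbb E_t\Delta_t\ge\mathbb E_t\max(V,0)\ge y/4$. Lemma B.1(a) and Markov's inequality give

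$$\sum_t\mathbb P(0<d_t\le y)\le Cny+4\mathcal R/y\le Cny.$$

Summing over dyadic values of $y$ yields $\mathbb E\sum_td_t^{-2}\mathbf 1\{d_t>x\}\le Cn/x$.

*Conclusion.* Comparing $\pi_t^\lambda$ with the greedy arm in (1) shows that $\pi_t^\lambda(K)\,d_t\le\lambda\sqrt{\pi_t^\lambda\cdot g_t}$. By (9), Cauchy–Schwarz and Lemma B.1(c),

$$x^{-2}\le C\lambda\sqrt{(n\log n)/x}.$$

Hence $x\ge c(\lambda^2n\log n)^{-1/3}$, and the claim follows from $\mathcal R=nx^2/C_1$. $\blacksquare$

## E Other Results

### E.1 Proof of the upper bound in Proposition 3.1

In round $t$, TS maximizes an independent posterior sample $\tilde\mu$ of $\mu_t$. Put $W=\tilde\mu-\mu_t$. Then $0\le\Delta_t\le W_{A_t}-W_{A_t^\star}$. Exchangeability of $\tilde\mu$ and $\mu_t$ gives $\mathbb E_t\Delta_t^2\le4\,\mathbb E_tW_{A_t}^2$.

Each $W_a$ is $\mathcal N(0,2v_{t,a}(t/n))$. Truncating $W_a^2$ at $8v_{t,a}(t/n)\log n$ yields

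$$\mathbb E_t\Delta_t^2\le32\log n\cdot\mathbb E_t\big[v_{t,A_t}(t/n)\big]+C/n.$$

Suppose arm $a$ is pulled at rescaled times $x_i$, and put $Q_{ij}=\rho(x_i)\sqrt{w_j}\,x_i^j$. Successive Schur complements and Hadamard's inequality for $I+Q^\top Q$ give

$$\sum_{t:A_t=a}\log\big(1+v_{t,a}(t/n)\big)=\log\det(I+QQ^\top)\le\sum_j\log(1+Cnw_j)\le C\log^2n.$$

The last step uses $w_j\le C2^{-j}$. Since the variances are bounded, it follows that $\sum_t\mathbb E\Delta_t^2\le C\log^3n$.

By Lemma B.1(a), $\mathbb P(0<\Delta_t\le x)\le Cx$. Splitting at $\Delta_t=x$ gives

$$\mathrm{Regret}(\pi^{\rm TS},n)\le Cnx^2+C(\log^3n)/x.$$

Take $x=n^{-1/3}\log n$. $\blacksquare$

### E.2 Proof of the lower bound in Proposition 3.1

Choose $\ell\ge1$ with $\mathbb P(\Lambda>\ell)\le q/8$. Put $x=n^{-1/3}$ and $M=\lfloor\alpha^2n^{2/3}\rfloor$ for a small constant $\alpha$, so that $2M\le nx/(8\ell)$. For $j\in(M,2M]$, posterior independence and Lemma B.1(a) give

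$$\mathbb P(T_j,\ |U_j|<x)\le Cx\sqrt M\le C\alpha\le q/8.$$

Suppose the regret $\mathcal R$ is at most $qn^{1/3}/(128\ell)$, since otherwise we are done. For large $n$, Lemma D.4 gives $\mathbb P(T_j)\ge7q/8$ and $\mathbb P(T_j,\ U_j\ge x)\le q/4$. So with probability at least $q/2$, the $j$-th pull of arm $K$ occurs and costs at least $x$. Summing over $j$ gives $\mathcal R\ge qMx/2\ge cn^{1/3}$. $\blacksquare$

### E.3 Proof of Proposition 3.3

*Future-directed policies.* Consider a round $t\le n-h$ before which no signal has appeared and no arm $a\ge3$ has been played. The posterior then equals the prior. Since $A^\star_{t+1:n}$ determines $B$,

$$g_{t,2}\ge(\epsilon/h)\cdot h\log2=\epsilon\log2.$$

For $a\ge3$, comparison with the reference law $\mathrm{Ber}(1/4)$ gives

$$g_{t,a}\le I(J;R_{t,a})\le\epsilon\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac34)\,\|\,\mathrm{Ber}(\tfrac14)\big)=\tfrac\epsilon2\log3<g_{t,2}.$$

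Also, $r_{t,a}=\frac14+\frac\epsilon2<r_{t,2}$. So every arm $a\ge3$ is dominated. By induction, only arms 1 and 2 are played until a signal appears or round $n-h$ ends. In particular, the event $S$ that a signal appears is independent of $J$.

If $\mathbb P(S)\ge1/2$, then arm 2 is pulled at least $h/(2\epsilon)$ times in expectation during the first $n-h$ rounds. Each pull costs at least $0.09$, so the regret is at least $0.045\sqrt{Knh}$.

If $\mathbb P(S)<1/2$, then each of these rounds costs at least $1/4$ on $S^c\cap\{J\ge3\}$. The regret is at least

$$\frac12(K-2)\epsilon\cdot\frac{n-h}4\ge\frac1{24}\cdot\frac{47}{48}\sqrt{Knh}\ge\frac{\sqrt{Knh}}{25}.$$

*Thompson Sampling.* The last $h$ rounds cost at most 1 in total. In each earlier round, $A_t$ and $J$ are exchangeable, and if they differ then one of them is at least 3. A mistake costs at most $1/2$. The regret is therefore at most

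$$1+\sum_{a\ge3}\mathbb E\big[N_a\mathbf 1\{J\ne a\}\big],$$

where $N_a$ counts the pulls of arm $a$ in the first $n-h$ rounds.

Generate the successive rewards of arm $a$ in advance. Let $Q_j$ be the likelihood ratio of $\mathrm{Ber}(3/4)$ to $\mathrm{Ber}(1/4)$ for the first $j$ of them. While arm $a$ has exactly $j$ pulls, TS plays it with probability at most $\mathbb P_t(J=a)/\mathbb P_t(J=1)\le Q_j$. Hence

$$\mathbb P(N_a>j\mid J\ne a)\le\mathbb E[\min(1,nQ_j)\mid J\ne a]\le\sqrt n\;\mathbb E\big[\sqrt{Q_j}\mid J\ne a\big]=\sqrt n\,(\sqrt3/2)^j.$$

Summing the minimum of this bound and 1 over $j$ gives $\mathbb E[N_a\mid J\ne a]\le C\log n$, with $C$ universal. $\blacksquare$
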